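# Optimal Almost Sure Convergence Rates of Stochastic Approximation Under Martingale Difference Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— The noise conditions of Chong, Wang, and Kulkarni give the almost sure rate $o(n^{-1/2}(\log n)^\beta)$, $\beta>1/2$, for linear stochastic approximation with martingale difference noise of bounded unconditional variance. We show that no algorithm can guarantee $\beta=1/2$, even if it knows the operator and the law of the noise. Our main result treats an arbitrary marginal tail. Consider an affine function with known invertible linear part on a Hilbert space, martingale difference noise stochastically dominated by a given integrable variable, and a rate satisfying $n(1-\rho_{n+1}/\rho_n)\to\gamma\in(0,1/2]$. We determine, by an explicit series test, the smallest almost sure bound on the limit superior of the error divided by $\rho_n$ that any algorithm can guarantee. The Robbins–Monro recursion with inverse-operator gain attains this bound exactly. For scalar noise dominated by a standard Gaussian, and unit slope, the optimal error envelope is $\sqrt2\,n^{-1/2}\log\log n$.**

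***Index Terms*— Convergence rate, law of the iterated logarithm, martingale differences, minimax lower bound, Robbins–Monro, stochastic approximation.**

## I. Introduction

Let $\mathcal H$ be a nonzero real separable Hilbert space, and let $A$ be a bounded operator on $\mathcal H$ with bounded inverse. We wish to locate the zero $x^*$ of $f(x)=A(x-x^*)$. A query at $u_n$ returns $f_n=f(u_n)-e_n$, where $e_n$ is noise. The Robbins–Monro algorithm takes $u_n=x_n$ and

$$x_{n+1}=x_n-n^{-1}\Gamma f_n, \tag{1}$$

where the gain $\Gamma$ is either $A^{-1}$ or a positive scalar.

Chong, Wang, and Kulkarni [1] characterize the individual noise sequences for which such recursions converge at a prescribed rate $o(\rho_n)$. Their first application is to martingale differences with $E\|e_n\|^2\le\sigma^2$, where they recover the rate $o(n^{-1/2}(\log n)^\beta)$ for every $\beta>1/2$. The variance bound here is unconditional. Under a conditional bound, robust scalar estimators achieve the order $(\log\log n/n)^{1/2}$ [14]. One might therefore hope to remove the power of $\log n$ by clipping or by some other nonlinear procedure.

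We show that this is impossible. For regular rates, some algorithm guarantees $o(\rho_n)$ under the hypothesis of [1] if and only if $\sum_n(n\rho_n)^{-2}<\infty$ (Proposition 1).

Our main result (Theorem 2) replaces the variance bound by an arbitrary integrable bound on the marginal tails, and identifies the optimal constant. The tail needs no regularity and the variance may be infinite. For every rate satisfying G1) below, (1) with $\Gamma=A^{-1}$ is exactly minimax. Each lower bound uses a single noise process, which depends neither on the algorithm nor on $x^*$.

The closest lower bounds are those of Farrell [7] and Duchi and Haque [3]. They show that a factor $(\log\log n)^{1/2}$ is unavoidable in time-uniform inference from i.i.d. data. Like [3], we encode the unknown parameter by a sequence of binary digits. The recent lower bounds in [10] and [11] concern stochastic gradient descent, whereas ours apply to all algorithms.

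For partial sums, Stout [13] proves the law of the iterated logarithm for stationary ergodic martingale differences. Einmahl and Li [4] give a series test for i.i.d. sums with general tails, and the form of our test follows theirs. Lesigne and Volný [9] and Fan, Grama, and Liu [6] find optimal orders of large deviations under marginal moment conditions. For Gaussian marginals, Rio's moment inequality [12] gives the envelope $\sqrt e\,n^{-1/2}\log\log n$ for the sample mean. We lower the constant to $\sqrt2$, and show that under a Gaussian tail bound no estimator can lower it further.

## II. Noise Conditions and an Upper Bound

### A. Algorithms, Noise, and Rates

An *algorithm* chooses each query as a measurable function of the earlier responses and a random seed independent of the noise. After $n$ responses it reports an estimate $\hat x_n$ in the same way. It may depend on $A$, on the rate, and on the law of the noise, but not on $x^*$.

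Since $Au_k-f_k=Ax^*+e_k$, the estimate $\hat x_n$ is a function of the seed and $(Ax^*+e_k)_{k\le n}$. For (1) we put $\hat x_n=x_{n+1}$. When $\Gamma=A^{-1}$,

$$\hat x_n-x^*=A^{-1}S_n/n,\qquad S_n=e_1+\cdots+e_n. \tag{2}$$

Fix a random variable $Z\ge0$ with $0<EZ<\infty$.

*Definition 1:* The class $\mathcal M(Z)$ consists of the martingale difference sequences for which there is a finite $C_0$ with

$$P(\|e_n\|>t)\le C_0P(Z>t)\qquad\text{for all }n\ge1,\ t\ge0.$$

Throughout, the rate satisfies the following condition. It is G2) of [1] for step size $1/n$, with a restriction on the limit.

G1) $\rho_n>0$ and $n(1-\rho_{n+1}/\rho_n)\to\gamma\in(0,1/2]$.

Write $r_n=n\rho_n$. After changing finitely many terms, we may assume that

$$(n/m)^{9/20}\le r_n/r_m\le(n/m)^{1-\gamma/2}\qquad(m\le n). \tag{3}$$

Let $Q(u)=\inf\{t\ge0:P(Z>t)\le u\}$ for $0<u<1$. This function is nonincreasing, and it has the law of $Z$ under Lebesgue measure. Define

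$$z_n(u)=\min\{Q(u)/r_n,1\},\qquad W_n(p)=n\int_0^1\frac{z_n(u)^2}{\max\{u,p\}}\,du .$$

The function $W_n$ is continuous and nonincreasing on $(0,1]$, and it tends to infinity at zero.

*Definition 2:* For $c>0$, let $p_n(c)$ be the largest $p\in(0,1]$ with $2W_n(p)\ge c^2$. The *critical constant* is

$$\kappa=\inf\Big\{c>0:\ \sum_n\frac{p_n(c)}n<\infty\Big\}\in[0,\infty].$$

The proofs use three more quantities:

$$v_n(q)=\frac nq\int_0^qz_n(u)^2du,\qquad R_n=nE\min\{(Z/r_n)^{5/2},Z/r_n\},$$

$$\pi_n=\min\{1,\ nP(r_n/2<Z\le r_n)\}.$$

The function $v_n$ is positive, continuous, and nonincreasing. By Fubini's theorem,

$$W_n(p)=v_n(1)+\int_p^1v_n(q)\frac{dq}q. \tag{4}$$

We also use two elementary facts about a sequence $t_n\ge0$ and a number $K>1$.

S1) If $\sum t_n/n<\infty$, there are integers $m_i<m_{i+1}\le K^2m_i$ with $\sum t_{m_i}<\infty$.

S2) If $\sum t_n/n=\infty$, there are integers $n_1\ge K$, $n_{j+1}\ge Kn_j$ with $t_{n_j}>0$ and $\sum t_{n_j}=\infty$.

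For S1), minimize $t_n$ on each block $[K^i,K^{i+1})$. For S2), maximize it, and keep either the even or the odd blocks.

### B. Upper Bound

*Theorem 1:* Assume G1). If $\{e_n\}\in\mathcal M(Z)$, then $\limsup_n\|S_n\|/r_n\le\kappa$ a.s.

We need two lemmas. The first disposes of the remainder $R_n$.

*Lemma 1:* If $\sum\pi_n/n<\infty$, then $\sum R_n/n<\infty$.

*Proof:* Put $F(t)=\sum_n\min\{(t/r_n)^{5/2},t/r_n\}$. For $0\le t\le r_m$, (3) gives

$$F(t)\le\sum_{n\le m}(m/n)^{1-\gamma/2}+\sum_{n>m}(m/n)^{9/8}\le Cm.$$

By S1), choose $m_i<m_{i+1}\le2m_i$ with $\sum\pi_{m_i}<\infty$. Eventually $\pi_{m_i}<1$, so $\sum_i m_iP(r_{m_i}/2<Z\le r_{m_i})<\infty$. By (3), the intervals $(r_{m_i}/2,r_{m_i}]$ cover a half-line. Hence $\sum R_n/n=EF(Z)<\infty$. ■

*Lemma 2:* Let $0<c<c'$ and $\{e_n\}\in\mathcal M(Z)$. There is a constant $C$, depending only on $c,c',C_0$, such that for all $n$,

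$$P\Big(\max_{k\le n}\|S_k\|\ge c'r_n\Big)\le C\big(p_n(c)+R_n\big).$$

*Proof:* We first reduce the dimension, as in [8]. Let $\alpha_k$ be the component of $e_k$ along $S_{k-1}$, taken to be zero if $S_{k-1}=0$. Build a planar martingale whose $k$th increment has component $\alpha_k$ along its current position. Give the increment the perpendicular component $\pm(\|e_k\|^2-\alpha_k^2)^{1/2}$, with an independent fair sign. This preserves the norms of all sums and increments. Project on finitely many directions and decrease $c'$ slightly. It then suffices to bound $P(\max_{k\le n}S_k\ge c'r_n)$ for a real martingale.

Write $p=p_n(c)$, $v=v_n$, and $g=nz_n^2$. We may assume $p\le1/2$, so that $2W_n(p)=c^2$. Put $\mu=c/2$. Choose $\epsilon\in(0,1)$ so that, with $\nu=1/(1-\epsilon)$,

$$\mu+\mu\nu+2\epsilon\le c'.$$

For $m\in[p,1]$, let $q(m)=pm^{\epsilon-1}\in[p,p^\epsilon]$. Define a continuous function $\phi$ as follows. It equals $p$ on $(-\infty,0]$. It solves $\phi'=2\mu\phi/v(q(\phi))$ until it reaches $1$, at a point $\ell$, and it equals $1$ thereafter. By (4),

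$$\ell=\frac1{2\mu}\int_p^1v(q(m))\frac{dm}m=\frac\nu{2\mu}\int_p^{p^\epsilon}v(q)\frac{dq}q\le\mu\nu.$$

Write $\bar u=\max\{u,p\}$. We claim that for all $u$ and all $x\notin\{0,\ell\}$,

$$\tfrac12\phi'(x)g(u)-\mu\phi(x)\le\psi(u):=\mu\Big(\frac p{\bar u}\Big)^\nu\frac{g(u)}{v(\bar u)}. \tag{5}$$

Only $0<x<\ell$ needs checking. With $q=q(\phi(x))$, the left side equals $\mu(p/q)^\nu(g(u)/v(q)-1)$. If $q\le u$, this is nonpositive, because $v(q)\ge g(u)$. Otherwise $q\ge\bar u$, and (5) follows because $q^\nu v(q)$ is increasing. Moreover,

$$\int_0^1\psi(u)\,du\le\mu p+\mu\int_p^\infty(p/u)^\nu du=\mu p/\epsilon. \tag{6}$$

Fix a smooth probability density $\chi$ supported in $[0,\epsilon]$. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'=\phi*\chi-p$. Then $\Phi$ is convex, vanishes on $(-\infty,0]$, and is at least $\epsilon/2$ on $[\ell+2\epsilon,\infty)$. Also $0\le\Phi'\le1$, and $\Phi''$ and $\Phi'''$ are bounded in terms of $\epsilon$ alone. For $y\ge0$, put

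$$\Psi(y)=\sup_x\Big[\frac n2\Phi''(x)\min\{y,1\}^2-\mu\Phi'(x)\Big].$$

This function is continuous and nondecreasing, with $\Psi(0)=0$. Convolving (5) with $\chi$ and using (6) gives $E\Psi(Z/r_n)\le\mu p(1+1/\epsilon)$.

Let $d_k=e_k/r_n$, $L_k=S_k/r_n-\mu k/n$, and $L_k'=L_{k-1}-\mu/n$. Convexity gives $\Phi(L_k')\le\Phi(L_{k-1})-\mu\Phi'(L_k')/n$. Expand $\Phi(L_k'+d_k)$, using Taylor's formula when $|d_k|\le1$ and $0\le\Phi'\le1$ otherwise. This yields

$$\Phi(L_k)\le\Phi(L_{k-1})+\Phi'(L_k')d_k+\frac{\Psi(|d_k|)}n+C\min\{|d_k|^{5/2},|d_k|\}.$$

Let $N$ be the first $k\le n$ with $S_k\ge c'r_n$, or $n$ if there is none. Sum up to $N$ and take expectations. The martingale term vanishes, and Definition 1 gives $E\Phi(L_N)\le C(p+R_n)$. If the level is reached, then $L_N\ge c'-\mu\ge\ell+2\epsilon$. Markov's inequality completes the proof. ■

*Proof of Theorem 1:* Assume $\kappa<\infty$, and let $c'>c>\kappa$. Put $y_n=P(r_n/2<Z\le r_n)$. Since $z_n\ge1/2$ on $(0,y_n)$, we have $W_n(p)\ge ny_n/(4p)$ for $p\ge y_n$. Therefore

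$$p_n(c)\ge\min\{1,ny_n/(2c^2)\}\qquad(n\ge2c^2).$$

It follows that $\sum\pi_n/n<\infty$. By Lemma 1, $\sum(p_n(c)+R_n)/n<\infty$.

Apply S1) to this series. By Lemma 2 and the Borel–Cantelli lemma, almost surely $\max_{k\le m_i}\|S_k\|<c'r_{m_i}$ for all large $i$. For $m_{i-1}<k\le m_i$, (3) gives $r_{m_i}\le K^2r_k$. Let $K\downarrow1$ and $c'\downarrow\kappa$. ■

## III. Optimal Convergence Rates

We now show that no algorithm improves on Theorem 1.

*Definition 3:* A noise process *forces* $c\in(0,\infty]$ if there is a direction in $\mathcal H$ with the following property. For every algorithm and every line in that direction,

$$\limsup_n\|\hat x_n-x^*\|/\rho_n\ge c\quad\text{a.s.}$$

for Lebesgue almost every $x^*$ on the line.

In finite dimension, Fubini's theorem then gives the inequality for almost every $x^*\in\mathcal H$. Some exceptional set is unavoidable, since an algorithm may report a constant.

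*Theorem 2:* Assume $0<EZ<\infty$ and G1).

1. For every $x^*$ and every noise in $\mathcal M(Z)$, algorithm (1) with $\Gamma=A^{-1}$ satisfies
$$\limsup_n\|\hat x_n-x^*\|/\rho_n\le\kappa\|A^{-1}\|\quad\text{a.s.}$$
2. For every $0<c<\kappa\|A^{-1}\|$, some noise in $\mathcal M(Z)$ forces $c$.

The idea is to write the unknown parameter as a sum of random signs with rapidly decreasing weights. Each sign has its own noise source. With small probability, that source conceals the sign completely until a time $n$ at which its weight is about $c\rho_n$. As continued concealment becomes less likely, the source can use larger values without violating the marginal tail bound. The integral (4) measures the total effect of these larger values.

*Definition 4:* A *mask* with horizon $n$, amplitude $c$, and constant $B$ consists of a filtration $(\mathcal F_k)_{0\le k\le n}$, an $\mathcal F_0$-measurable fair sign $\omega$, adapted indicators $H_0\ge H_1\ge\cdots\ge H_n$, and adapted bounded real variables $X_1,\dots,X_n$, such that:

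M1) $E[X_k\mid\mathcal F_{k-1}]=c\rho_n\omega H_{k-1}$.

M2) $P(X_k\ne0\mid\mathcal F_{k-1})=\lambda_kH_{k-1}$, where $\lambda_k$ is deterministic and $\lambda_k\le B(k/n)^{1/5}$.

M3) Given $H_n=1$, the sign $\omega$ is fair and independent of $(X_1,\dots,X_n)$.

Its *success probability* is $P(H_n=1)$.

The next lemma combines masks into one scalar noise process.

*Lemma 3:* Fix $c,B,t_0>0$ and $\epsilon\in(0,1/2)$. Suppose that for each $n$ in a set $\mathcal N$ we have a mask with horizon $n$, amplitude $c$, constant $B$, and success probability $s_n$, where $\sum_{n\in\mathcal N}s_n/n=\infty$. Then there are independent copies $X^j$ of these masks, at horizons $n_j$ with $n_{j+1}\ge2n_j$, and a real process $\{e_k\}$ such that

$$|e_k|\le(1-\epsilon)\sup_{j:\,n_j\ge k}|X_k^j|+\epsilon t_0. \tag{7}$$

If the right side is integrable for each $k$, then $\{e_k\}$ is a martingale difference sequence. Every sequence of possibly randomized estimators $\hat\theta_n$ based on $(\theta+e_k)_{k\le n}$ satisfies, for almost every $\theta\in\mathbb R$,

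$$\limsup_n|\hat\theta_n-\theta|/\rho_n\ge(1-\epsilon)^3c\quad\text{a.s.} \tag{8}$$

*Proof:* Choose $n_j\in\mathcal N$ by S2), and put $d_j=(1-\epsilon)^2c\rho_{n_j}$. By (3) and M2), taking $K\ge2$ large ensures that

$$\sum_jd_j\le\epsilon t_0,\qquad\sum_{i>j}d_i\le\epsilon d_j,\qquad\sum_{i>j}\lambda_k^i\le\epsilon\quad(k\le n_j). \tag{9}$$

Let $G_k^j=H_{k-1}^j$ for $k\le n_j$, and $G_k^j=0$ otherwise. Define

$$V_k=(1-\epsilon)^2\sum_{j:\,n_j\ge k}X_k^j\prod_{i>j}\frac{\mathbf 1\{X_k^i=0\}}{1-\lambda_k^iG_k^i},\qquad e_k=V_k-\sum_jd_j\omega_jG_k^j .$$

At most one summand of $V_k$ is nonzero. By (9), the product of its denominators is at least $1-\epsilon$. This proves (7).

Condition on the σ-fields of all the masks at time $k-1$. The variables $X_k^j$ are then independent, and each product over $i>j$ has mean one by M2). Under the integrability hypothesis, M1) shows that $V_k$ has conditional mean $\sum_jd_j\omega_jG_k^j$. Thus $\{e_k\}$ is a martingale difference sequence.

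Next put $\Theta=\sum_jd_j\omega_j$, and give the estimator the data

$$Y_k=\Theta+e_k=V_k+\sum_jd_j\omega_j(1-G_k^j).$$

By the second Borel–Cantelli lemma, $J=\{j:H_{n_j}^j=1\}$ is almost surely infinite. Condition on the seed, on all $X_k^j$ and $H_k^j$, and on the signs $\omega_j$ with $j\notin J$. By M3), the remaining signs are independent and fair.

For $j\in J$, the data $Y_1,\dots,Y_{n_j}$ involve none of the signs $\omega_i$ with $i\in J$ and $i\ge j$. The same is true of $\Delta_j=\hat\theta_{n_j}-\sum_{i<j}d_i\omega_i$. Take $\operatorname{sgn}0=1$. The variables $\omega_j\operatorname{sgn}\Delta_j$, $j\in J$, are then independent fair signs, so infinitely many of them equal $-1$. For each such $j$,

$$|\hat\theta_{n_j}-\Theta|\ge d_j-\sum_{i>j}d_i\ge(1-\epsilon)^3c\rho_{n_j}.$$

Finally, for fixed $y\in\mathbb R$, apply this conclusion to the estimator $\hat\theta_n(y+Y_1,\dots,y+Y_n)-y$. It shows that the inequality in (8) holds almost surely at $\theta=y+\Theta$. Integrate the indicator of failure over $y$. By Fubini's theorem and translation invariance, the set of pairs ($\theta$, outcome) at which the inequality fails has product measure zero. ■

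It remains to construct masks. To keep the combined noise in $\mathcal M(Z)$, we require that for all $t\ge0$,

$$P(|X_k|>t)\le B\,E\Big[\big((k/n)^{1/2}+(Z/r_n)^{1/2}\big)\mathbf 1\{t<Z\le r_n\}\Big]. \tag{10}$$

The simpler construction is a *jump mask*, with parameters $\pi\in[0,1]$ and $\lambda_k\in(0,1/2]$. Let $H_0=1$ with probability $\pi$, independently of $\omega$. If $H_{k-1}=0$, put $X_k=0$. Otherwise put $X_k=c\rho_n\omega/\lambda_k$ with probability $\lambda_k$, and $X_k=0$ with the remaining probability. Set $H_k=H_{k-1}\mathbf 1\{X_k=0\}$. Conditions M1) and M3) and the identity in M2) hold, and

$$P(H_n=1)=\pi\prod_k(1-\lambda_k)\ge\pi\exp\Big(-2\sum_k\lambda_k\Big). \tag{11}$$

*Lemma 4:* For $n\ge4c$, there is a mask with horizon $n$, amplitude $c$, and constant $B=3c$ that satisfies (10) and has success probability at least $e^{-4c}\pi_n$.

*Proof:* Take the jump mask with $\pi=\pi_n$ and $\lambda_k=2c/n$. Then $|X_k|\in\{0,r_n/2\}$ and $P(X_k\ne0)\le2cP(r_n/2<Z\le r_n)$, which gives (10). The success probability follows from (11). ■

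The second construction produces the sharp constant.

*Lemma 5:* Let $0<c'<c$. There are $\delta,B>0$, depending only on $c$ and $c'$, with the following property. Whenever $R_n\le\delta p_n(c)$, there is a mask with horizon $n$, amplitude $c'$, and constant $B$ that satisfies (10) and has success probability at least $\delta p_n(c)$.

*Proof:* Choose $\epsilon\in(0,1/10)$ with

$$4c^2\epsilon\le1,\qquad(1-3\epsilon)^2c^2>(1+2\epsilon)c'^2. \tag{12}$$

Put $T=4/\epsilon^2$ and $p=p_n(c)$.

*Step 1: Levels.* Let $q_m=e^{-mT}$, and let $M$ be the least integer with $q_M\le p/e$. Thus $q_M>pe^{-1-T}$. Write $\bar v_m=v_n(q_m)$. By monotonicity and (4),

$$T\sum_{m=1}^M\bar v_m\ge\int_{p/e}^1v_n(q)\frac{dq}q\ge W_n(p)\ge c^2/2.$$

Put $\eta_m=R_n/q_m$, so that $\eta_m\le\delta e^{1+T}e^{-(M-m)T}$. Choose $\delta\le e^{-1-T}$ small enough that

$$\max_{m\le M}\eta_m\le1,\qquad T\sum_{m\le M}\eta_m^{1/2}\le\epsilon^2c^2/2.$$

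Call $m\in\{1,\dots,M\}$ *good* if $\epsilon\bar v_m\ge\eta_m^{1/2}$. The other levels contribute at most $\epsilon c^2/2$ to $T\sum\bar v_m$.

At a good level, draw $U$ uniformly from $(0,q_m)$. Let $\zeta=z_n(U)$ if $z_n(U)<1$ and $z_n(U)^{1/2}\le\epsilon\bar v_m$, and let $\zeta=0$ otherwise. Put $w_m=nE\zeta^2$. Since $nEz_n(U)^{5/2}\le\eta_m$,

$$\bar v_m-w_m\le\eta_m+\frac{\eta_m}{\epsilon\bar v_m}\le2\eta_m^{1/2}\le2\epsilon\bar v_m.$$

Consequently,

$$\zeta^{1/2}\le2\epsilon w_m,\qquad T\sum_{m\text{ good}}w_m\ge(1-3\epsilon)c^2/2. \tag{13}$$

*Step 2: Trials.* Let $\sigma_k=\min\{1,(k/(\epsilon n))^{1/2}\}$. Then $\sum_{k\le n}1/\sigma_k\le(1+2\epsilon)n$. A *trial* at time $k$ and good level $m$ draws a fresh $\zeta$ and sets

$$\lambda=\max\{\sigma_k,\zeta^{1/2}\},\qquad\tau=\frac{c'\zeta}{w_m\lambda}.$$

By (12) and (13), $\tau^2\le\epsilon$. The trial outputs $\pm r_n\zeta$ with probabilities $\lambda(1\pm\omega\tau)/2$, and outputs zero otherwise. Given $\omega$, its mean is

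$$\omega r_nE[\lambda\tau\zeta]=c'\rho_n\omega. \tag{14}$$

Define its cost to be $D_{k,m}=E[\lambda\tau^2]$. Then

$$D_{k,m}\le\min\Big\{\epsilon,\ \frac{c'^2}{n\sigma_kw_m}\Big\}. \tag{15}$$

*Step 3: Blocks.* Form consecutive, possibly empty, intervals $I_1,\dots,I_M$ in $\{1,\dots,n\}$, starting at time $1$. If $m$ is not good, $I_m$ is empty. Otherwise, take $I_m$ as long as possible subject to

$$\sum_{k\in I_m}D_{k,m}\le2(1-2\epsilon)T. \tag{16}$$

These intervals exhaust $\{1,\dots,n\}$. If they did not, every good interval would have cost greater than $2(1-2\epsilon)T-\epsilon\ge2(1-3\epsilon)T$. Then (15) and (13) would give

$$1+2\epsilon\ge\sum_{k\le n}\frac1{n\sigma_k}\ge\frac{2(1-3\epsilon)T}{c'^2}\sum_{m\text{ good}}w_m\ge\frac{(1-3\epsilon)^2c^2}{c'^2},$$

contrary to (12). At each $k\in I_m$, run a trial of level $m$. The trials are independent given $\omega$.

*Step 4: Concealment within a block.* Let $P_\pm$ be the law of the outputs in $I_m$ given $\omega=\pm1$. Let $P_0$ be their law when the output signs are fair. Then

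$$\frac{dP_\pm}{dP_0}=\prod_{k\in I_m}(1\pm\xi_k),$$

where $\xi_k$ is $\tau$ times the sign of the $k$th output, or zero if that output is zero. It is a function of that output. Under $P_0$, the $\xi_k$ are independent and symmetric, with $\xi_k^2\le\epsilon$ and $E_0\xi_k^2=D_{k,m}$.

Write $D$ for the sum in (16). By the Jensen and Cauchy–Schwarz inequalities,

$$\begin{aligned}\log E_0\min_\pm\frac{dP_\pm}{dP_0}&\ge\frac12\sum_kE_0\log(1-\xi_k^2)-E_0\Big|\sum_k\operatorname{artanh}\xi_k\Big|\\&\ge-\frac{D/2+\sqrt D}{1-\epsilon}\ \ge\ -(1-\epsilon)T-2\sqrt T=-T.\end{aligned}$$

Hence there is a probability measure $\Lambda_m$ with $e^{-T}\Lambda_m\le P_+$ and $e^{-T}\Lambda_m\le P_-$.

At the end of the block, use fresh randomness to declare it *passed* with probability $e^{-T}d\Lambda_m/dP_\omega$, evaluated at its outputs. An empty block is passed with probability $e^{-T}$. For either value of $\omega$, the block is passed with probability exactly $e^{-T}$, and its outputs then have law $\Lambda_m$.

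*Step 5: The mask.* For $k\in I_m$, let $H_{k-1}$ indicate that blocks $1,\dots,m-1$ were all passed. Let $X_k$ be the $k$th output multiplied by $H_{k-1}$. Let $\mathcal F_{k-1}$ be generated by $\omega$, the outputs before time $k$, and the verdicts on those $m-1$ blocks. Finally, let $H_n$ indicate that all $M$ blocks were passed, and let $\mathcal F_n$ include all outputs and verdicts.

Equation (14) gives M1). Step 4 gives M3), with success probability $q_M\ge\delta p$. For M2), Hölder's inequality gives

$$\lambda_k\le\sigma_k+E\zeta^{1/2}\le\sigma_k+(\eta_m/n)^{1/5}\le(\epsilon^{-1/2}+1)(k/n)^{1/5}.$$

Lastly,

$$\begin{aligned}P(|X_k|>t)&=q_{m-1}E[\lambda\mathbf 1\{r_n\zeta>t\}]\\&\le e^T\int_0^1\big(\sigma_k+(Q(u)/r_n)^{1/2}\big)\mathbf 1\{t<Q(u)\le r_n\}\,du.\end{aligned}$$

Thus M2) and (10) hold with $B=e^T\epsilon^{-1/2}$. ■

*Proof of Theorem 2:* Part 1 follows from (2) and Theorem 1.

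For part 2, choose a unit vector $h$, numbers $0<c_1<c_2<\kappa$, and $\epsilon\in(0,1/2)$ with $(1-\epsilon)^3c_1\|A^{-1}h\|\ge c$. Choose $t_0>0$ with $P(Z>t_0)>0$.

If $\sum\pi_n/n=\infty$, Lemma 4 supplies masks of amplitude $c_1$ that satisfy the hypothesis of Lemma 3. Otherwise, $\sum R_n/n<\infty$ by Lemma 1. The series $\sum p_n(c_2)/n$ then still diverges when restricted to those $n$ with $R_n\le\delta p_n(c_2)$, so Lemma 5 supplies the masks. In both cases (10) holds.

Apply Lemma 3. Since $n_j$ and $r_{n_j}$ grow at least geometrically, the sums

$$\sum_{j:\,n_j\ge k}(k/n_j)^{1/2}\qquad\text{and}\qquad\sum_{j:\,r_{n_j}\ge Z}(Z/r_{n_j})^{1/2}$$

are bounded by an absolute constant. Summing (10) therefore gives $P(\sup_j|X_k^j|>t)\le CP(Z>t)$. In particular, the integrability condition of Lemma 3 holds.

By (7), $P(|e_k|>t)\le CP(Z>t)$ for $t\ge t_0$. For $t<t_0$, the same bound holds with $C=1/P(Z>t_0)$. Hence $\{e_kh\}\in\mathcal M(Z)$.

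On a line $x^*=x^0+\theta A^{-1}h$, an algorithm sees only the data $\theta+e_k$. Projecting $\hat x_n$ orthogonally onto the line gives an estimator $\hat\theta_n$ with $\|\hat x_n-x^*\|\ge\|A^{-1}h\|\,|\hat\theta_n-\theta|$. Now (8) proves part 2. ■

For rates of the form $o(\rho_n)$, the scalar gains of [1] are already optimal.

*Corollary 1:* Under the assumptions of Theorem 2, let $a>0$ satisfy $a\inf\{\operatorname{Re}\lambda:\lambda\in\sigma(A)\}>\gamma$. The following are equivalent.

1. Some algorithm has error $o(\rho_n)$ a.s. for every $x^*$ and every noise in $\mathcal M(Z)$.
2. Algorithm (1) with $\Gamma=a$ has this property.
3. $\sum_np_n(c)/n<\infty$ for every $c>0$.

*Proof:* By Theorem 2, we need only show that 3 implies 2. Theorem 1 gives $S_n=o(n\rho_n)$ a.s. The rest is a deterministic sufficiency argument of the kind in [1]. Put $y_n=x_n-x^*-aS_{n-1}/n$. Then

$$y_{n+1}=\Big(I-\frac{aA}n\Big)y_n-\frac{a^2AS_{n-1}}{n^2}+\frac{aS_n}{n(n+1)},$$

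and the last two terms are $o(\rho_n/n)$. By Lyapunov's theorem, there are an equivalent norm and a number $\gamma'>\gamma$ with $\|I-aA/n\|\le1-\gamma'/n$ for large $n$. Thus $t_n=\|y_n\|/\rho_n$ satisfies

$$t_{n+1}\le\big(1-(\gamma'-\gamma+o(1))/n\big)t_n+o(1/n),$$

and so $t_n\to0$. ■

*Remark:* To have $C_0=1$ in Definition 1, multiply the whole noise sequence by one independent Bernoulli variable of sufficiently small mean. The lower bound then holds with positive probability. The best almost sure guarantee is therefore unchanged.

## IV. Examples

### A. Bounded Variance and Lower Moments

The case $s=2$ below is the noise model of [1, Sec. IV-A]. Its convergence half is the classical martingale strong law [2].

*Proposition 1:* Assume G1), and let $1<s\le2$.

1. If $\sum(n\rho_n)^{-s}<\infty$, then (1) has error $o(\rho_n)$ a.s. for all martingale difference noise with $\sup_nE\|e_n\|^s<\infty$. The gain may be $A^{-1}$, or a scalar as in Corollary 1.
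2. If $\sum(n\rho_n)^{-s}=\infty$, then some martingale difference noise with $\sup_nE\|e_n\|^s\le1$ forces $\infty$.

*Proof:* In case 1, the martingale $\sum e_n/r_n$ is bounded in $L^s$ and so converges a.s. Kronecker's lemma gives $S_n=o(r_n)$. Now use (2) or the proof of Corollary 1.

In case 2, put $t_n=\min\{1/n,r_n^{-s}\}$. Then $\sum t_n=\infty$. Otherwise monotonicity would give $t_n=o(1/n)$, and hence $t_n=r_n^{-s}$ eventually, a contradiction.

At horizon $n$, use the jump mask with amplitude $1/2$, $\pi=nt_n$, and $\lambda_k=\frac12(kn)^{-1/2}$. It satisfies M2) with $B=1$. By (11), its success probability is at least $e^{-2}nt_n$. Also,

$$E|X_k|^s\le\frac n{r_n^s}\,\lambda_k\big(\rho_n\sqrt{kn}\big)^s=\tfrac12(k/n)^{(s-1)/2}.$$

The sum of these bounds over the horizons $n_j\ge k$ is bounded uniformly in $k$. Lemma 3 thus gives martingale difference noise with bounded $s$th moments for which the limit superior in (8) is positive.

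To make it infinite, repeat the construction with the rate $\rho_nL_n$, where $L_n=(\sum_{k\le n}t_k)^{1/s}\to\infty$. This rate satisfies G1), since $t_n\le1/n$. Its series diverges, since $\sum t_n/L_n^s=\infty$ by the Abel–Dini theorem. Finally, rescale the noise and embed it in $\mathcal H$ as before. ■

In particular, under bounded variance no algorithm can guarantee even $O\big(n^{-1/2}(\log n\,\log\log n)^{1/2}\big)$.

### B. Gaussian and Other Light Tails

*Proposition 2:* Suppose $-\log P(Z>t)\sim(t/\sigma)^\alpha$ as $t\to\infty$, where $\alpha,\sigma>0$. For $\rho_n=n^{-1/2}(\log\log n)^{1/2+1/\alpha}$, the critical constant is

$$\kappa=\sigma\sqrt{\frac{2\alpha}{\alpha+2}}.$$

*Proof:* Denote the right side by $\kappa_0$. We have $Q(u)\sim\sigma(\log(1/u))^{1/\alpha}$ as $u\to0$. With $L=\log(1/p)\to\infty$, it follows that

$$\int_p^1Q(u)^2\frac{du}u\sim\frac{\kappa_0^2}2L^{1+2/\alpha},\qquad\frac1p\int_0^pQ(u)^2du=O(L^{2/\alpha}).$$

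Take $p=(\log n)^{-b}$ with $b>0$. For large $n$, truncation at $r_n$ affects only $u<p$. Hence $2W_n(p)\to\kappa_0^2b^{1+2/\alpha}$. It follows that $p_n(c)=(\log n)^{-b(c)+o(1)}$, where $b(c)=(c/\kappa_0)^{2\alpha/(\alpha+2)}$. The series in Definition 2 converges for $c>\kappa_0$ and diverges for $c<\kappa_0$. ■

If $Z$ is the absolute value of a standard Gaussian, then $\alpha=2$ and $\sigma=\sqrt2$. The optimal envelope is

$$\sqrt2\,\|A^{-1}\|\,\frac{\log\log n}{\sqrt n}.$$

In one dimension, this exceeds the envelope of (2) for independent standard Gaussian noise by exactly the factor $(\log\log n)^{1/2}$.

### C. Power Tails

*Proposition 3:* Assume G1), and let $P(Z>t)=t^{-s}$ for $t\ge1$, where $s>1$. Let $N_n$ equal $n$, $n\log n$, or $n^{s/2}$ according as $s<2$, $s=2$, or $s>2$. Then $\kappa=0$ if

$$\sum_n n^{-1}\min\{1,N_n(n\rho_n)^{-s}\}<\infty,$$

and $\kappa=\infty$ otherwise.

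*Proof:* Here $Q(u)=u^{-1/s}$. With $y=pr_n^s$,

$$W_n(p)=n\int_0^{r_n^s}\frac{\min\{1,x^{-2/s}\}}{\max\{x,y\}}\,dx.$$

For $1\le y\le r_n^s$, the integral has order $1/y$, $\log(ey)/y$, or $y^{-2/s}$ in the three cases. Hence, for every fixed $c$, $p_n(c)$ has order $\min\{1,N_nr_n^{-s}\}$. ■

For $s\ne2$, the rate $o\big(n^{-\min\{1/2,\,1-1/s\}}(\log n)^\beta\big)$ can therefore be guaranteed exactly when $\beta>1/s$. For $s=2$, the condition is $\beta>1$.

## V. Final Remarks

When the noise is only known to be a martingale difference sequence with a given marginal tail bound, nonlinear processing cannot improve the almost sure guarantee of (2) at any rate satisfying G1). The lower bounds carry over to every class of regression functions that contains the affine family used here. The noise processes we construct are not stationary, and we make no lower-bound claim for stationary noise.

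The optimality of (2) does not extend to arbitrarily slow rates. Suppose $EZ<\infty$ but $E[Z\log^+Z]=\infty$. Elton [5] constructs martingale differences, each distributed as $Z$ times an independent fair sign, whose averages diverge a.s. On the other hand, truncation at $n^{1/4}$ gives, throughout $\mathcal M(Z)$,

$$E\|S_n\|/n\le n^{-1/4}+2C_0E\big[Z\mathbf 1\{Z>n^{1/4}\}\big]\to0.$$

An algorithm that updates the estimate (2) only along a sufficiently sparse sequence of times therefore converges a.s. on the whole class, although (2) itself does not. The optimal rates in this regime are not determined here.
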